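# Damped Anderson Mixing Without Safeguards: Global Convergence, Sharp Stability Thresholds, and the Price of Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning (RL), Anderson mixing is run with damping and a Frobenius-scaled ridge penalty, and with no safeguard. Existing analyses of this method, Stable AA, are local and assume bounded coefficients. We give a global theory. Damping turns small mixing coefficients of either sign into an averaging of past backups. This yields linear convergence for every contraction in every norm, within a coefficient radius that depends on neither the discount factor nor the dimension. For damping $\beta\ge 1/2$ we find the radius exactly. A large enough penalty keeps Stable AA inside it, so the method converges from every starting point on every finite discounted MDP. For sup-norm contractions, $1/2\le\beta<1$ and depth $m$, the penalty required is $(1-\beta)^{-m}$ up to polynomial factors in $m$. Without damping, no penalty threshold exists for $m\ge2$. For Euclidean non-expansive maps, a single penalty works at all depths, including infinite memory. Finally, for $\beta\ge1/2$, every tuning that beats value iteration at a long horizon can amplify the error by an arbitrarily large factor on other MDPs.

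## 1 Introduction

Value-based RL computes the fixed point of a Bellman operator, and plain iteration is slow when the discount factor $\gamma$ is near one. Anderson mixing [2, 3] tries to do better by combining the last few backups with least-squares weights, which may be negative. It was brought to RL in [4, 5]. Sun et al. [1] proposed Stable AA, which combines damping, the MellowMax operator [6] and the adaptive penalty of Fu, Zhang and Boyd [7]. Their aim was a method that is both faster and more stable than value iteration.

The available theory does not decide whether this aim can be met. The estimates in [1], like those in [8, 9], are local and assume that the mixing coefficients stay bounded. Ordinary Anderson mixing can cycle on a contraction [10]. Quartz, Liu and De Sterck [11] showed that in Hilbert space its global convergence threshold at depth one is the Lipschitz constant $(3+2\sqrt5)/11$. They also showed that at larger depths it can diverge for every positive Lipschitz constant. The guarantees we know for arbitrary contractions either test and reject steps [7, 12, 13] or forbid negative weights [14]. On the side of speed, [15, 16] give worst-case lower bounds for span methods, and [17] gives conditions for faster asymptotic convergence.

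In this paper we analyze Stable AA with no safeguard and no assumption on its trajectory.

- **Convergence.** We find the exact radius of coefficients within which damped mixing converges for all contractions (Theorem 1). A perturbation argument would only allow coefficients of size $O(1-\gamma)$. The true radius does not depend on $\gamma$.
- **Stabilization.** The penalty bounds the coefficients by itself. This proves global convergence of Stable AA, and we determine the required penalty up to polynomial factors in the depth (Theorem 2). For operators that are non-expansive in the Euclidean norm, the dependence on depth disappears (Theorem 3).
- **Acceleration.** Beating value iteration at a long horizon requires parameters that are unstable on ordinary MDPs (Theorem 4).

Several ideas come from elsewhere. Unrolling a recursion with negative coefficients into a convex combination is known for fixed linear multistep methods for differential equations [18, 19]. Here the coefficients change adversarially at every step, and a counterexample must be one time-independent contraction. Depth-one inertial iterations have been analyzed in Hilbert space [20]. Our ratio arguments follow the oscillation theory of delay equations [21]. Building sup-norm examples by Lipschitz extension of an orbit follows [22]. Theorem 3 uses the Hardy–Littlewood maximal inequality [23].

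## 2 Convergence Analysis of Damped Anderson Mixing

We first write down the iteration, then connect it with averaging methods, and finally derive its exact radius of stability.

**Background.** For a finite MDP $(\mathcal S,\mathcal A,R,p,\gamma)$, let $n=|\mathcal S||\mathcal A|$ and
$$\mathcal TQ(s,a)=R(s,a)+\gamma\sum_{s'}p(s'\mid s,a)\,f(Q(s',\cdot)).$$
Here $f$ is the maximum or MellowMax, $mm_\omega(x)=\omega^{-1}\log\big(|\mathcal A|^{-1}\sum_ae^{\omega x_a}\big)$. In both cases $\mathcal T$ is a $\gamma$-contraction in $\|\cdot\|_\infty$ [6], and $\mathcal T(Q+c\mathbf 1)=\mathcal TQ+\gamma c\mathbf 1$.

A *smooth sup-norm contraction* is a $C^\infty$ contraction of $(\mathbb R^n,\|\cdot\|_\infty)$ with bounded first and second derivatives. Such a map satisfies both assumptions of [1].

### 2.1 Damped Anderson Mixing in Q-Iteration

Fix a damping parameter $\beta\in(0,1]$ and a depth $m\ge1$. Put $b=1-\beta$ and $m_k=\min(m,k)$. Let $U_k$ be the backup computed at $Q^k$. Backups are exact, $U_k=\mathcal TQ^k$, unless we say otherwise. Define
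$$e_k=U_k-Q^k,\qquad Y^k=bQ^k+\beta U_k,\qquad \delta_k=Q^k-Q^{k-1},\qquad h_k=e_k-e_{k-1}.$$
Given coefficients $\tau^k\in\mathbb R^{m_k}$, the update is
$$Q^{k+1}=Y^k-\sum_{i=0}^{m_k-1}\tau^k_i\,(Y^{k-i}-Y^{k-i-1})=Q^k+\beta e_k-(\Delta_k+\beta H_k)\tau^k,\tag{1}$$
where $\Delta_k=[\delta_k,\dots,\delta_{k-m_k+1}]$ and $H_k=[h_k,\dots,h_{k-m_k+1}]$. This is the quasi-Newton form in [1]. In this section the coefficients are arbitrary.

### 2.2 Connection Between Damped Mixing and Averaging Methods

Set $r_m(1)=0$, and for $\beta<1$ set
$$r_m(\beta)=\max_{\max(0,\,b-\beta/2)\le\theta\le b}\ \frac{\theta^m(b-\theta)}{b\,\max(\theta,1-\theta)}.\tag{2}$$
Clearly $r_m(\beta)\le1$. The choice $\theta=b(1-\beta/(2m))$ gives $r_m(\beta)\ge\beta b^m/(4m)$.

For $1/2\le\beta<1$, the function in (2) increases on $[0,b/2]$, and $b-\beta/2\le b/2$. Hence in this range
$$r_m(\beta)=\max_{0\le\theta\le b}\frac{\theta^m(b-\theta)}{b(1-\theta)}\le r_1(\beta)=\frac{1-\sqrt\beta}{1+\sqrt\beta}<\frac15.\tag{3}$$

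**Proposition 1.** *Let $\beta<1$ and $\|\tau^k\|_1\le r_m(\beta)$ for all $k$. Write $U_{-1}=Q^0$ and $\lambda=1-\beta/2$. For arbitrary inputs $U_0,U_1,\dots$,*
$$Q^k=\sum_{j=-1}^{k-1}w_{k,j}U_j,\qquad w_{k,j}\ge0,\qquad\sum_jw_{k,j}=1.$$
*Moreover $w_{k,-1}\le\lambda^k$, and $w_{k,j}\le2\beta\lambda^{k-j-1}$ for $j\ge0$.*

A single step of (1) may put a negative weight on an old backup. Damping has left a positive multiple of that backup in the current iterate, and inside the radius this remainder is always larger. The proof is in Appendix A.

### 2.3 Global Convergence and the Exact Radius

**Assumption 1.** $\mathcal T$ is a $\gamma$-contraction in some norm $\|\cdot\|$ on $\mathbb R^n$, with $1/2\le\gamma<1$ and fixed point $Q^*$. The backups satisfy $\|U_k-\mathcal TQ^k\|\le\xi$ for all $k$.

**Theorem 1.**

*(a) Let $\beta<1$ and $\|\tau^k\|_1\le r_m(\beta)$ for all $k$. Under Assumption 1, for every $Q^0$,*
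$$\|Q^k-Q^*\|\le2\Big(1-\frac{\beta(1-\gamma)}{12}\Big)^k\|Q^0-Q^*\|+\frac{\xi}{1-\gamma}.\tag{4}$$

*(b) Let $1/2\le\beta\le1$ and $r>r_m(\beta)$. There are a smooth sup-norm contraction, a starting point, and coefficients with $\|\tau^k\|_1\le r$, for which (1) does not converge.*

The error term in (4) is the same as for approximate value iteration. Part (a) does not depend on how the coefficients were obtained. For example, coefficients fitted on random minibatches are safe once they are rescaled into the radius. Part (a) is proved in Appendix A and part (b) in Appendix C.

## 3 Stabilization Analysis

We now let the algorithm choose its own coefficients. We treat arbitrary norms first and the Euclidean norm second.

### 3.1 Stable Regularization

Stable AA [1] is the iteration (1) with
$$\tau^k=\operatorname*{argmin}_\tau\ \|e_k-H_k\tau\|_2^2+\eta s_k^2\|\tau\|_2^2,\qquad s_k^2=\|\Delta_k\|_F^2+\|H_k\|_F^2,\tag{5}$$
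where $\eta>0$. We take $\tau^k=0$ if $s_k=0$. Write $\sigma_k^2=\|\delta_k\|_2^2+\|h_k\|_2^2$.

**Proposition 2.** *Let $\eta\ge3/\beta$. For arbitrary inputs $U_k$ and arbitrary window lengths $m_k\le k$,*
$$\|\delta_{k+1}\|_2\ge\frac{7\beta}{12}\|e_k\|_2,\qquad\|e_{k+1}\|_2\le\frac2\beta\sigma_{k+1},\qquad\|\tau^k\|_1\le\frac{2\sqrt{m_k}}{\beta\eta}.$$

So bounded coefficients follow from the regularization, whatever the operator and the noise.

**Theorem 2.**

*(a) Let $\beta<1$ and $\eta\ge3\sqrt m/(\beta r_m(\beta))$. It suffices that $\eta\ge12m^{3/2}\beta^{-2}(1-\beta)^{-m}$. Under Assumption 1, Stable AA satisfies (4). In particular, with exact backups it converges from every starting point on every finite discounted MDP, under max or MellowMax.*

*(b) Let $1/2\le\beta\le1$, $m\ge2$, and*
$$10^4\sqrt m\le\eta\le\frac{(1-\beta)^{1-m}}{36m},$$
*with no upper limit if $\beta=1$. There are a smooth sup-norm contraction and a starting point for which Stable AA does not converge.*

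Let $\eta^*(m,\beta)$ be the supremum of the penalties at which Stable AA can fail on a smooth sup-norm contraction. For $1/2\le\beta<1$ and all large $m$, Theorem 2 gives
$$\frac{(1-\beta)^{1-m}}{36m}\le\eta^*(m,\beta)\le48\,m^{3/2}(1-\beta)^{-m}.$$
It also gives $\eta^*(m,1)=\infty$ for $m\ge2$, so regularization cannot replace damping. If the depth is $O(1/\beta)$ and $\beta\le1/2$, a penalty polynomial in $1/\beta$ suffices. The proofs are in Appendices B and C.

### 3.2 Stability Effects of the Norm

The exponential threshold comes from fitting in one norm while the operator contracts in another. When the two norms agree, the depth plays no role.

**Theorem 3.** *Let $\mathcal T$ be $\gamma$-Lipschitz in $\|\cdot\|_2$, with $\gamma\le1$, and let it have a fixed point $Q^*$. Let $\beta<1$ and*
$$\eta\ge\frac{10}{\beta(1-\beta)}.$$
*For every starting point and all window lengths $m_k\le k$, Stable AA satisfies $\|e_k\|_2\le\|e_0\|_2$ and $e_k\to0$. If $\gamma<1$, then $Q^k\to Q^*$. If in addition $m_k\le m$ for all $k$, then*
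$$\|e_k\|_2\le C\exp\Big(-\frac{ck}{m+(1-\gamma)^{-1}}\Big)\|e_0\|_2,$$
*where $c,C>0$ depend only on $\beta$.*

The theorem covers restarts and infinite memory. Its proof, in Appendix B, explains the Frobenius scaling: it bounds the Anderson correction by a weighted average over the window, to which a maximal inequality applies.

The proof also allows any penalty larger than $\eta s_k^2$. The Douglas–Rachford map is a non-expansive map damped with $\beta=1/2$. So whenever that map has a fixed point, the method of [7] with $\eta\ge40$ drives the fixed-point residual to zero with its safeguard removed.

## 4 Acceleration Analysis

We finally ask whether the stable parameters include any that accelerate. Both parts of the next theorem concern MDPs, under max or MellowMax.

**Theorem 4.**

*(a) On any MDP with $0<\gamma<1$, start Stable AA at $Q^0=Q^*+c\mathbf 1$ with $c\ne0$. Put $\varepsilon=1-\gamma$. At every depth and for all $k\ge1$,*
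$$Q^{k+1}-Q^*=\rho\,(Q^k-Q^*),\qquad\rho=(1-\beta\varepsilon)(1-g),\qquad g=\frac{\varepsilon^2}{\varepsilon^2+\eta(1+\varepsilon^2)}.\tag{6}$$
*Thus $\rho<\gamma$ if and only if $(1-\beta)\eta<\gamma(1-\gamma)/(1+(1-\gamma)^2)$.*

*(b) Let $\beta\ge1/2$, $(1-\beta)\eta\le1/30$ and $m\ge1$. For every $\gamma$ close enough to one and every $F>0$, there are a finite MDP with discount $\gamma$, a point $Q^0\ne Q^*$ and an index $k$ such that Stable AA has*
$$\|Q^k-Q^*\|_\infty\ge F\,\|Q^0-Q^*\|_\infty.$$

Suppose a tuning with $\beta\ge1/2$ achieves a rate below $\gamma$ from all starting points on even one MDP with $\gamma\ge29/30$. Then (a) forces $(1-\beta)\eta<1/30$, and (b) applies.

The experiments of [1] use $\eta=0.1$ and put weight $0.9$ on the backup, so $(1-\beta)\eta=0.01$. These values fall under (b). At $\gamma=0.99$ they also give $\rho>\gamma$ in (6). The proof is in Appendix D.

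## 5 Discussion and Conclusion

The results have three limits. First, the operators in Theorems 1(b) and 2(b) satisfy the assumptions of [1], but they are not Bellman operators of MDPs. For MDPs alone and $\beta\ge1/2$, the penalty needed for a bound like (4) lies between $1/(30(1-\beta))$ and the value in Theorem 2(a). These agree up to a constant at depth one. We do not know whether convexity of the backup removes the exponential dependence on depth. Second, Theorem 4(b) gives unbounded amplification over a family of MDPs, not divergence on a single one. Third, sampling and approximation enter only through the error $\xi$, so empirical gains from other effects in deep RL are not excluded.

Within this setting, Stable AA is globally convergent once it is damped and sufficiently regularized. It needs neither a safeguard nor a smooth backup. Its stability comes from a hidden averaging of past backups, and at long horizons that stability costs the acceleration.

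## Appendix A. Proof: Connection with Averaging

Throughout the appendices we pad $\tau^k$ with zeros when needed and write
$$A_ky=y_k-\sum_i\tau^k_i(y_{k-i}-y_{k-i-1}).$$
Then (1) reads $Q^{k+1}=A_kY$.

**Proof of Proposition 1.** Let $\theta>0$ attain the maximum in (2). Define $G_{k,j}=0$ for $k<j$, $G_{j,j}=1$, and $G_{k+1,j}=bA_kG_{\cdot,j}$ for $k\ge j$. We have $Y^0=bQ^0+\beta U_0$ and $Y^{k+1}=bA_kY+\beta U_{k+1}$. Superposition and $Q^k=(Y^k-\beta U_k)/b$ give
$$Q^k=G_{k,0}Q^0+\frac\beta b\sum_{j=0}^{k-1}G_{k,j}U_j.$$
These weights sum to one, because (1) preserves constant sequences.

We claim that
$$\theta G_{k,j}\le G_{k+1,j}\le(2b-\theta)G_{k,j}\qquad(k\ge j).\tag{A1}$$
Write $y_l=G_{l,j}$ and suppose that $0\le\theta y_{l-1}\le y_l$ for all $l\le k$. This holds for $k=j$. Then $-(\theta^{-1}-1)y_l\le y_l-y_{l-1}\le y_l$ and $y_{k-i}\le\theta^{-i}y_k$. So for $i<m$,
$$|y_{k-i}-y_{k-i-1}|\le\max(\theta,1-\theta)\,\theta^{-m}y_k.$$
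By (2), $|y_{k+1}-by_k|\le(b-\theta)y_k$. This proves (A1) and continues the induction.

Thus the weights are nonnegative. Their upper bounds follow from $2b-\theta\le\min(2b,\lambda)$. ∎

**Proof of Theorem 1(a).** Put $\rho=1-\beta(1-\gamma)/12$. Fix $k$, and let $L$ equal $k-j$ with probability $w_{k,j}$. Proposition 1 gives $\mathbb P(L>l)\le5\lambda^l$. Since $\rho-\lambda\ge5\beta/12$,
$$\mathbb E\rho^{-L}=1+\sum_{l\ge0}(\rho^{-l-1}-\rho^{-l})\,\mathbb P(L>l)\le1+\frac{5(1-\rho)}{\rho-\lambda}\le2-\gamma\le\frac1\gamma.$$
Assume (4) at all indices below $k$. Then for $0\le j<k$,
$$\|U_j-Q^*\|\le2\gamma\rho^j\|Q^0-Q^*\|+\frac\xi{1-\gamma}.$$
This also holds for $j=-1$, because $2\gamma\ge1$. Averaging with the weights $w_{k,j}$ gives (4) at index $k$. ∎

## Appendix B. Proof: Stable Regularization

Vector norms without a subscript are Euclidean in this appendix. Let $J_k=\{k-m_k+1,\dots,k\}$ and $c_k=(\Delta_k+\beta H_k)\tau^k$. Then $s_k^2=\sum_{j\in J_k}\sigma_j^2$ and $\delta_{k+1}=\beta e_k-c_k$.

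**Proof of Proposition 2.** Suppose $s_k>0$. The normal equations of (5) are $\eta s_k^2\tau^k=H_k^T(e_k-H_k\tau^k)$. Comparison with $\tau=0$ gives $\|e_k-H_k\tau^k\|\le\|e_k\|$. Hence
$$|\tau^k_i|\le\frac{\|h_{k-i}\|\,\|e_k\|}{\eta s_k^2}.\tag{B1}$$
Since $\|h_j\|(\|\delta_j\|+\|h_j\|)\le\frac54\sigma_j^2$, we obtain
$$\|c_k\|\le\frac5{4\eta}\|e_k\|\le\frac{5\beta}{12}\|e_k\|.$$
This is also true when $s_k=0$, and it proves the first inequality. By Cauchy–Schwarz,
$$\|e_{k+1}\|\le\|e_k\|+\|h_{k+1}\|\le\frac{12}{7\beta}\|\delta_{k+1}\|+\|h_{k+1}\|\le\frac2\beta\sigma_{k+1}.$$
For the third inequality, sum (B1) using $\|e_k\|\le2s_k/\beta$ and $\sum_{j\in J_k}\|h_j\|\le\sqrt{m_k}\,s_k$. ∎

**Proof of Theorem 2(a).** Since $r_m(\beta)\le1$, Proposition 2 applies and gives $\|\tau^k\|_1\le r_m(\beta)$. Now use Theorem 1(a). A discount factor below $1/2$ may be replaced by $1/2$ in Assumption 1. ∎

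**Proof of Theorem 3.** If some $e_k=0$, the iteration stays at that fixed point, and it suffices to sum the estimates below up to that index. So assume all $e_k\ne0$. Then all $\sigma_j>0$ by Proposition 2.

*Step 1: an energy inequality.* The Lipschitz condition says $\|\delta_j+h_j\|\le\gamma\|\delta_j\|$, that is,
$$2\langle h_j,\delta_j\rangle\le-\|h_j\|^2-(1-\gamma^2)\|\delta_j\|^2.$$
Expanding $e_{k+1}=e_k+h_{k+1}$ and using $\beta e_k=\delta_{k+1}+c_k$ gives
$$\beta\big(\|e_{k+1}\|^2-\|e_k\|^2\big)\le-b\|h_{k+1}\|^2-(1-\gamma^2)\|\delta_{k+1}\|^2+2\|h_{k+1}\|\|c_k\|.\tag{B2}$$

*Step 2: the maximal inequality.* On a finite interval of indices, let $\mu_j>0$ and $f_j\ge0$. Let $f^*_k$ be the largest $\mu$-average of $f$ over intervals ending at $k$. Then
$$\sum_k\mu_k(f_k^*)^2\le4\sum_j\mu_jf_j^2.$$

We recall the proof. Take the largest $k$ with $f_k^*>t$, and the shortest interval $[i,k]$ with average above $t$. Each $[i,j]$ with $j\le k$ also has average above $t$, so $[i,k]\subset\{f^*>t\}$. Repeating below $i$ splits $\{f^*>t\}$ into such intervals. Hence $t\,\mu\{f^*>t\}\le\sum_{f^*_j>t}\mu_jf_j$. Integrate over $t$ and apply Cauchy–Schwarz.

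*Step 3: absorbing the correction.* We have $\|\delta_j+\beta h_j\|=\|b\delta_j+\beta(\delta_j+h_j)\|\le\sigma_j$. Take $\mu_j=\sigma_j^2$ and $f_j=\|h_j\|/\sigma_j$. If $J_k$ is empty then $c_k=0$. Otherwise (B1) and Proposition 2 give
$$\|c_k\|\le\frac{2\sigma_k}{\beta\eta}\cdot\frac{\sum_{J_k}\mu_jf_j}{\sum_{J_k}\mu_j}\le\frac b5\,\sigma_kf_k^*.$$
Let $m\le\infty$ bound the window lengths, and put $h_j=0$ for $j\le0$. For $0\le K<K'$, Step 2 on the positive indices in $(K-m,K']$ gives
$$\sum_{K\le k<K'}\|c_k\|^2\le\Big(\frac{2b}5\Big)^2\sum_{K-m<j\le K'}\|h_j\|^2.\tag{B3}$$
Sum (B2) over $K\le k<K'$ and use Cauchy–Schwarz:
$$\beta\|e_{K'}\|^2+\sum_{K<j\le K'}\Big(\frac b5\|h_j\|^2+(1-\gamma^2)\|\delta_j\|^2\Big)\le\beta\|e_K\|^2+\sum_{K-m<j\le K}\|h_j\|^2=:P_K.\tag{B4}$$

*Step 4: convergence.* With $K=0$, (B4) gives $\|e_k\|\le\|e_0\|$ and $\sum\|h_j\|^2<\infty$. Then $\sum\|c_k\|^2<\infty$ by (B3), and (B2) shows that $\|e_k\|$ has a limit.

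Put $R_k=\|Q^k-Q^*\|$ and $B_k=R_0+\sum_{j<k}\|c_j\|$. Square summability gives $B_k=o(\sqrt k)$. Non-expansiveness gives $\|Y^k-Q^*\|^2\le R_k^2-\beta b\|e_k\|^2$. Since $Q^{k+1}=Y^k-c_k$, we get $R_k\le B_k$ and
$$R_{k+1}^2\le R_k^2-\beta b\|e_k\|^2+B_{k+1}^2-B_k^2.$$
So $\beta b\sum_{j<k}\|e_j\|^2\le B_k^2=o(k)$, and the limit of $\|e_k\|$ is zero. If $\gamma<1$, then $R_k\le\|e_k\|/(1-\gamma)\to0$.

*Step 5: the rate.* Let $\gamma<1$ and $m<\infty$. Put $W=m+(1-\gamma)^{-1}$ and
$$D_k=\sum_{j>k}\|h_j\|^2+(1-\gamma)\sum_{j\ge k}\|e_j\|^2.$$
By (B4) and Proposition 2, both $D_K$ and $\sup_{j\ge K}\|e_j\|^2$ are at most $C_\beta P_K$, where $C_\beta$ depends only on $\beta$. Also $\sum_{K\ge k+m}P_K\le WD_k$.

Let $L=\lceil2C_\beta W\rceil$. Some $K\in[k+m,k+m+L)$ has $C_\beta P_K\le D_k/2$. So $D_{k+m+L}\le D_k/2$, and $\|e_j\|^2\le D_k/2$ for $j\ge k+m+L$. Iterating from $D_0\le C_\beta\|e_0\|^2$ proves the rate. ∎

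## Appendix C. Proof: Sharpness of the Thresholds

We prescribe the backups $U_k$ first, run (1), and then find a contraction with $\mathcal TQ^k=U_k$. Throughout this appendix $\beta\ge1/2$, and all coefficient vectors have $\ell_1$ norm at most $1/5$.

In each coordinate $Q^{k+1}=A_k(bQ+\beta U)$. The absolute weights of $A_k$ sum to at most $1.4$, and $1.4b\le0.7$. Hence
$$|Q^k|\le5\max\big(|Q^0|,\ \sup_j|U_j|\big).\tag{C1}$$
For a constant vector $\tau$ and a bounded input $u$ on $\mathbb Z$, the same estimate gives a unique bounded solution
$$x(t)=\sum_{l\ge1}w_l\,u(t-l),\qquad\sup|x|\le5\sup|u|.$$
We call $x$ the *response* to $u$. The weights $w_l$ decay geometrically and sum to one. Set $w_l=0$ for $l\le0$.

If (1) is run with $U_k=u(k)$ and varying coefficients, then $E_k=|Q^k-x(k)|$ satisfies
$$E_{k+1}\le0.7\max_{k-m_k\le j\le k}E_j+10\,\|\tau^k-\tau\|_1\sup|u|.\tag{C2}$$

Let $z_k=\sum_{l>k}w_l$, the response to the indicator of $\{t<0\}$. Then $z_k=1$ for $k\le0$. With $y_j=1$ for $j<0$ and $y_j=bz_j$ for $j\ge0$,
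$$z_{k+1}=y_k-\sum_{i<m}\tau_i(y_{k-i}-y_{k-i-1}).\tag{C3}$$
We say that $\tau$ *overshoots* if $z_p=-\nu<0$ for some $p$.

**Lemma 1.** *Suppose $\tau$ overshoots. For large even $N$, put $d(l)=\nu+\frac N\pi|\sin(\pi l/N)|$. There is an $N$-periodic vector input $u$ whose response satisfies*
$$\|u(t)-u(s)\|_\infty\le d(t-s)<\|x(t)-x(s)\|_\infty\qquad(t\not\equiv s\bmod N).$$

*Proof.* Call a scalar $N$-periodic input admissible if it satisfies the left inequality. For each $1\le l\le N/2$ we find an admissible input with $x(l)-x(0)>d(l)$. All time shifts of these inputs then form the coordinates of $u$.

The numbers $z_j-z_{j+l}$, $j\in\mathbb Z$, sum to $l$. Those with $j=p,p+l,p+2l,\dots$ sum to $-\nu$. Therefore
$$\sum_j|z_j-z_{j+l}|\ge l+2\nu.\tag{C4}$$
For $l=1$ this says $\|w\|_1\ge1+2\nu$. Fix $l_0$ with $\sum_{j>l_0}|w_j|\le\nu/2$.

*Case $l<l_0$.* For a finitely supported input $v$, summation by parts gives
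$$x(l)-x(0)=\sum_j(z_j-z_{j+l})\,\big(v(-j)-v(-j-1)\big).$$
On a long finite range, choose the increments of $v$ to be the signs of their coefficients. After time $l$, return to zero by increments of size at most one, which does not affect the sum. By (C4) we can arrange $x(l)-x(0)>l+\nu\ge d(l)$.

Now repeat $v$ with period $N$. The strict inequality persists for large $N$, since $w$ is summable. Values at circular distance $j$ differ by at most $\min(j,B)$, with $B$ independent of $N$. This is at most $d(j)$ for large $N$. There are only finitely many $l<l_0$, so one $N$ serves them all.

*Case $l_0\le l\le N/2$.* For periodic inputs, $x(l)-x(0)=\sum_{t\in\mathbb Z_N}\mu(t)u(t)$, where $\mu$ is the periodization of $w_{l-t}-w_{-t}$. It has total mass zero. The two copies of $(w_1,\dots,w_{l_0})$ occupy disjoint residues, so
$$\|\mu\|_1\ge2\|w\|_1-2\nu\ge2+2\nu.$$
Thus $S=\{\mu>0\}$ has $\mu(S)\ge1+\nu$. Take the admissible input
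$$u(t)=\frac N{2\pi}\sin\Big(\frac{2\pi t}N+c\Big)+\nu\,\mathbf 1_S(t).$$
The response multiplies the amplitude of the sinusoid by $|\hat w(2\pi/N)|$, where $\hat w(\varphi)=\sum_lw_le^{-\mathrm il\varphi}$. Since $|\hat w|^2$ is smooth, even, and equal to one at zero, this factor is $1+O(N^{-2})$. With the best phase $c$,
$$x(l)-x(0)\ge\frac N\pi\sin\frac{\pi l}N-O(N^{-1})+\nu(1+\nu).$$
This exceeds $d(l)$ for large $N$, uniformly in $l$. ∎

**Lemma 2.** *Suppose $\tau$ overshoots. There is $\zeta>0$ with the following property. For every $K_0$ there are a starting point and a bounded, non-convergent input sequence $(U_k)$ in some $\mathbb R^n$ such that, whenever*
$$\|\tau^k\|_1\le\tfrac15\ \text{ for all }k,\qquad\|\tau^k-\tau\|_1\le\zeta\ \text{ for all }k\ge K_0,$$
*the iterates of (1) satisfy $\mathcal TQ^k=U_k$ for some smooth sup-norm contraction $\mathcal T$. This remains true after appending any number of coordinates with inputs $\frac\nu2(-1)^k$ and arbitrary starting values.*

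Since $\mathcal T$ is continuous and $U_k$ does not converge, neither does $Q^k$.

*Proof.* Begin with the input of Lemma 1 and starting value zero. Lemma 1 involves finitely many strict inequalities. By (C1) and (C2), there are $\zeta>0$ and $\gamma_1\in[1/2,1)$ such that
$$d(k-k')\le\gamma_1\|Q^k-Q^{k'}\|_\infty$$
for all $k,k'\ge K$ with $k\not\equiv k'\bmod N$. Here $K$ depends on $K_0$ but not on the coefficient sequence.

To handle earlier times, put $R_j=20^{K-j}\max d$ for $0\le j\le K$. For each $j<K$, add a coordinate that starts at $R_j$, with input $R_j$ before time $j$ and input zero from time $j$ on. This coordinate equals $R_j$ at time $j$. By induction, its absolute value at all later times is at most $(b+\frac25)R_j\le0.9R_j$. So for $k<K$ and $k'>k$,
$$\|Q^k-Q^{k'}\|_\infty\ge R_k/10=2R_{k+1}\ge2\|U_k-U_{k'}\|_\infty.$$
The appended alternating inputs are $N$-periodic and vary by at most $\nu\le\min d$, so they disturb neither estimate. We conclude that
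$$\|U_k-U_{k'}\|_\infty\le\gamma_1\|Q^k-Q^{k'}\|_\infty\qquad\text{for all }k,k'.$$

The inputs take finitely many values, so iterates with different inputs are uniformly separated. Fix $\gamma\in(\gamma_1,1)$. For a small common radius, the map equal to $U_k$ on the ball around $Q^k$ is well defined and $\gamma$-Lipschitz. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [24]. Extend each coordinate in this way, then convolve with a smooth probability density supported in a smaller ball. The result is a smooth sup-norm contraction with $\mathcal TQ^k=U_k$. ∎

**Proof of Theorem 1(b).** By (3) we may assume $r\le1/5$. Take $\tau=(0,\dots,0,-r)$. Set $\tau^k=0$ for $k<m$ and $\tau^k=\tau$ afterwards. By Lemma 2 it suffices to show that $\tau$ overshoots.

If $\beta=1$, then (C3) gives $z_m=-r$. Let $\beta<1$, and suppose that all $z_k\ge0$. We have
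$$y_{k+1}=b\big(y_k-r(y_{k-m}-y_{k-m+1})\big)\qquad(k\ge0).$$
By induction $y$ is nonincreasing and $y_{k+1}\le by_k$. If $y$ first vanished at an index $j$, it would stay zero, and then $y_{j+m}=-br\,y_{j-1}<0$. So $y$ is positive.

The ratios $\theta_k=y_{k+1}/y_k\in(0,b]$ satisfy, for $k\ge m$,
$$\theta_k=b-br\,\frac{1-\theta_{k-m}}{\theta_{k-m}\cdots\theta_{k-1}}.$$
Let $\theta=\limsup\theta_k$. This identity forces $\theta>0$ and $\theta\le b-br(1-\theta)\theta^{-m}$. By (3), $r\le r_m(\beta)$, a contradiction. ∎

**Proof of Theorem 2(b).** We use many copies of the alternating coordinate to steer the least-squares problem.

*Step 1: the target coefficients.* Consider a single coordinate with input $(-1)^k$, and write $Q^k=-(-1)^kq_k$. Put $p_i=q_{k-i}+q_{k-i-1}$. For $k\ge m$, solving (5) on this coordinate alone gives
$$\Phi_i(q_k,\dots,q_{k-m})=\frac{(-1)^i(2+p_i)(1+q_k)}{\sum_{j<m}\big[(1+\eta)(2+p_j)^2+\eta p_j^2\big]}.$$
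Work on $[0,2]^{m+1}$ with the sup norm. The numerator is bounded by $18$ and is $12$-Lipschitz. The denominator is at least $4\eta m$ and is $64\eta m$-Lipschitz. So $\Phi$ is $(75/\eta)$-Lipschitz from $\ell_\infty$ to $\ell_1$.

For $\tau_i=(-1)^it$, the response to this input has the constant amplitude
$$q=\frac{\beta(1-2mt)}{1+b(1-2mt)}.$$
The equation $\Phi(q,\dots,q)=\tau$ reads
$$t=\frac1{2m\,[\,1+\eta+\eta q^2/(1+q)^2\,]}.$$
The right side maps $[1/(4m\eta),1/(2m\eta)]$ continuously into itself. Fix a solution $t$ in this interval. Then $0.3\le q\le1$ and $mt\le1/5$. The upper limit on $\eta$ gives $t\ge9b^{m-1}$.

*Step 2: overshoot.* Up to index $m$, (C3) is unchanged if $\tau_i=(-1)^it$ is continued for all $i$. Hence $z_0,\dots,z_m$ are the first Taylor coefficients of
$$\frac{1+(1+t)X}{1+(\beta+tb)X-b(1+t)X^2}.$$
Let $\lambda_1\ge0$ and $-\lambda_2<0$ be the roots of $P(\lambda)=\lambda^2+(\beta+tb)\lambda-b(1+t)$. Since $P(b)\le0\le P(b(1+t))$, we have $b\le\lambda_1\le b(1+t)$. Hence $\lambda_2=\lambda_1+\beta+tb\ge1$.

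Evaluating $P$ at $-(1+t)$ gives
$$(1+t+\lambda_1)(1+t-\lambda_2)=(1+t)\,t\beta.$$
So $t/3\le1+t-\lambda_2\le t$, and $1\le\lambda_1+\lambda_2\le2$. Partial fractions give
$$z_k=(1+a)\lambda_1^k-a(-\lambda_2)^k,\qquad a=\frac{1+t-\lambda_2}{\lambda_1+\lambda_2}\in[t/6,\,t].$$
For the even index $k\in\{m-1,m\}$,
$$z_k\le(1+t)^{m+1}b^{m-1}-t/6\le1.35\,b^{m-1}-t/6<0.$$
Thus $\tau$ overshoots. Let $\zeta$ be given by Lemma 2.

*Step 3: steering.* For a value $K_0$ chosen below, take the inputs of Lemma 2. Append $M$ alternating coordinates, each starting at $-\frac\nu2q$, and run Stable AA on these inputs. Proposition 2 gives $\|\tau^k\|_1\le4\sqrt m/\eta\le1/5$. It follows that $\|\tau^k-\tau\|_1\le5\cdot10^{-4}$ for all $k$.

Write the appended coordinates as $-\frac\nu2(-1)^kq_k$, and put $E_k=|q_k-q|$. By (C2), $E_k\le1/50$, so $q_k\in[0,2]$ for all $k$.

By (C1), the other coordinates are bounded uniformly in $k$ and $M$. Divide the normal equations of (5) by $M\nu^2/4$. For $k\ge m$, they differ by $O(1/M)$ from those of the single coordinate in Step 1, whose matrix is at least $4\eta mI$. Therefore, with $\bar E_k=\max_{k-m\le j\le k}E_j$,
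$$\|\tau^k-\tau\|_1\le\bar E_k/100+\epsilon_M,$$
where $\epsilon_M\to0$ as $M\to\infty$, uniformly in $k$. Now (C2) gives $E_{k+1}\le0.8\bar E_k+10\epsilon_M$, and so
$$\bar E_k\le0.8^{\lfloor(k-m)/(m+1)\rfloor}+50\epsilon_M.$$
Choose $K_0\ge m$ so that the first term is at most $\zeta$ for $k\ge K_0$. This choice depends only on $\zeta$ and $m$. Then choose $M$ with $\epsilon_M\le\zeta/3$.

We obtain $\|\tau^k-\tau\|_1\le\zeta$ for all $k\ge K_0$. By Lemma 2, this non-convergent sequence is the run of Stable AA on a smooth sup-norm contraction. ∎

## Appendix D. Proof: Acceleration Results

**Proof of Theorem 4(a).** Translation equivariance keeps the iterates in the form $Q^k=Q^*+x_k\mathbf 1$, with $e_k=-\varepsilon x_k\mathbf 1$. Put $v_i=x_{k-i}-x_{k-i-1}$. Then $\Delta_k=\mathbf 1v^T$ and $H_k=-\varepsilon\Delta_k$. If $v\ne0$, (5) gives
$$\tau^k=g\,x_k\,v/\|v\|_2^2.\tag{D1}$$
Substituting in (1) gives $x_{k+1}=(1-\beta\varepsilon)(1-g)x_k$. Since $x_1=(1-\beta\varepsilon)x_0$ and $0<\rho<1$, we have $v\ne0$ for all $k\ge1$. Clearing denominators in $\rho<1-\varepsilon$ gives $b\eta(1+\varepsilon^2)<\varepsilon(1-\varepsilon)$. ∎

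**Proof of Theorem 4(b).** Fixed momentum can be unstable on cyclic chains [15]. We make Stable AA generate such a momentum from other states.

*Step 1: the momentum.* Here $\varepsilon\in(0,1)$ is a free parameter, with $g$ and $\rho$ as in (6). Put $p=1/(4m)$. By continuity, choose $\varepsilon$ so that $\rho=1-p$. Note that $g\le p\le\beta\varepsilon+g$.

On the scalar map $x\mapsto(1-\varepsilon)x$, formula (D1) shows that for all $k\ge m+1$,
$$\tau^k_i=-t_i,\qquad t_i=\frac{g\rho}p\cdot\frac{\rho^{-i}}{\sum_{j<m}\rho^{-2j}}.$$
Let $T_0=\sum_it_i$ and $T_1=\sum_i(2i+1)t_i$. The $t_i$ increase with $i$, so $T_1\ge mT_0$. Also
$$\frac{3g}{4p}\le\frac gp\rho^m\le T_0\le\frac{g\rho}p<1.$$
We claim that
$$\beta T_1>b(1-T_0)^2.\tag{D2}$$

Suppose not. Since $b\le\beta$, we get $T_0\le(1-T_0)^2$. Hence $T_0\le0.382$ and $g\le0.51p\le0.128$. We also get $T_0\le b/(\beta m)$, so
$$g\le\frac{16\,bp^2}{3\beta}.$$
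On the other hand $\varepsilon\ge(p-g)/\beta\ge0.49p/\beta$, and $0.49p/\beta\le0.245$. Therefore
$$\eta g=(1-g)\frac{\varepsilon^2}{1+\varepsilon^2}\ge0.19\,\frac{p^2}{\beta^2}.$$
The last two bounds give $b\eta\ge0.035>1/30$, a contradiction. This proves (D2).

*Step 2: an unstable mode.* Apply the same coefficient sequence to the map $a\mapsto za$ on $\mathbb C$, with $a_0=1$. For $k\ge m+1$ the recursion has constant coefficients. Its characteristic equation is
$$\zeta=(b+\beta z)\Big(1+(1-\zeta^{-1})\sum_it_i\zeta^{-i}\Big).$$
Solve this for $z=z(\zeta)$ near $\zeta=1$. Taylor expansion gives
$$z(e^s)=1+\frac{1-T_0}\beta s+\frac{(1-T_0)^2+T_1+T_0^2}{2\beta}s^2+O(s^3),$$
and hence
$$|z(e^{\mathrm i\varphi})|^2=1+\frac{\varphi^2}{\beta^2}\big[b(1-T_0)^2-\beta(T_1+T_0^2)\big]+O(\varphi^3).$$
By (D2), this is below one for small $\varphi\ne0$. Moving $\zeta$ slightly outward, we find $\zeta$ arbitrarily close to $1$ with $|\zeta|>1$ and $|z(\zeta)|<1$.

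At $z=1$ the solution is $a_k\equiv1$, and the root $\zeta=1$ is simple because $T_0<1$. The spectral projection of a simple root is continuous in $z$, and so are the initial values $a_1,\dots,a_{m+1}$. So for $\zeta$ close enough to $1$, the solution has a nonzero component along $\zeta^k$. Thus $(a_k)$ is unbounded for some $z$ with $|z|<1$.

*Step 3: the MDP.* Let $\max(|z|,1-\varepsilon)<\gamma<1$. All rewards are zero, and all actions at a state have the same transitions. Then $Q^*=0$, and $\mathcal T$ acts linearly on vectors that do not depend on the action. The states are:

- one absorbing state, with initial value $0$;
- $M$ states with initial value $1$, each of which stays put with probability $(1-\varepsilon)/\gamma$ and is absorbed otherwise;
- a ring $\mathbb Z_N$, with initial value $\cos(2\pi j/N)$ at state $j$.

Choose $N\ge3$ so large that $z/\gamma=\sum_lp_le^{2\pi\mathrm il/N}$ for a probability vector $(p_l)$. On the ring, move from $j$ to $j+l$ with probability $p_l$.

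Fix $k$ and let $M\to\infty$. By induction on the steps, the coefficients from (5) converge to those of the scalar map in Step 1. The ring values therefore converge to $\operatorname{Re}(a_ke^{2\pi\mathrm ij/N})$, whose maximum modulus over $j$ is at least $|a_k|/2$. Choose $k$ with $|a_k|>2F$, and then take $M$ large. Since $\|Q^0-Q^*\|_\infty=1$, the claim follows. ∎
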